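# Sparse Gradients in Zeroth-Order Random Walk Convex Optimization: Precision and the Third Function Value

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much zeroth-order random walk methods can gain from sparse gradients. The losses are smooth and convex, and the domain is the unit ball of $\mathbb R^d$. Each sample gradient has at most $s$ nonzero entries, of size at most $s^{-1/2}$, in unknown positions. Each visited agent evaluates a fresh sample loss to accuracy $2^{-b}$, where $b$ is at least logarithmic in the problem parameters. For small target error $\epsilon$, with $\epsilon\ln(s/\epsilon)$ below an absolute constant, we determine the minimax number of iterations over walks with mixing time $\tau$, up to powers of $\ln(d/\epsilon)$. With two function values per visit it is $(\tau+s+\min\{d,s/\epsilon^2\}/b)/\epsilon^2$. With three values it is $(\tau+s)/\epsilon^2$. Thus two-point methods can remove the dimension only by spending precision, whereas a third value removes it at logarithmic precision. If the sparse gradients are bounded only in Euclidean norm and $\epsilon$ is below roughly $d^{-1/2}$, the two-point complexity is $(\tau+\min\{d,s+sd/b\})/\epsilon^2$ and the three-point complexity is unchanged.

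## 1. Introduction

Let $n$ agents occupy the vertices of a graph, and let $\mathcal K$ be the Euclidean unit ball of $\mathbb R^d$. The agents wish to solve

$$\min_{x\in\mathcal K} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi), \tag{1}$$

where only agent $i$ can sample from $\mathcal D_i$. A random walk method carries the iterate from agent to agent. In a zeroth-order method, the visited agent can evaluate a sample loss but cannot differentiate it. Such methods fall into three groups.

- (i) **One value per sample.** The sampling noise does not cancel, and the dependence on $d$ is severe (Flaxman et al., 2005; Shamir, 2013).
- (ii) **Two values per sample.** A difference gives a directional derivative. The cost relative to first-order methods is a factor $d$ (Duchi et al., 2015; Shamir, 2017).
- (iii) **More values per sample.** For general gradients, $q$ values reduce this factor to about $d/q$ (Duchi et al., 2015). A third value therefore changes only a constant.

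Sun, Li and Wang (2022) introduced adaptive random walk gradient descent and a two-point version of it. They obtain faster rates for both when gradients are "sparse", which they express as a growth condition on the accumulated squares of the gradient estimates. In the two-point version, however, the estimate is a multiple of a random direction. It is dense even when the gradient has a single nonzero entry. This raises the following question:

*Can any two-point random walk method profit from zero entries of the gradients? What does it take to remove the dimension?*

We answer this for smooth convex losses, with bounds that match up to logarithms. The answer depends on the precision of the function values, and it changes abruptly between two values and three.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$-th basis vector and $u_+=\max\{u,0\}$. Throughout, $1\le s\le d$, $0<\epsilon\le1/2$, and

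$$\lambda:=\ln(s/\epsilon),\qquad N:=\min\{s,\lceil2\log_2(384s/\epsilon)\rceil\}.$$

The constant $c>0$ and the constants in $\mathcal O$ and $\Theta$ are absolute. The symbol $\tilde\Theta$ hides powers of $\ln(d/\epsilon)$, but no function of $b$ or $\tau$. KL denotes relative entropy.

### 1.2. Zeroth-order random walk gradient descent

Our upper bounds use Algorithm 1. For $\gamma\ge0$, let $\mathcal K_\gamma=\{x\in\mathcal K:\gamma\|x\|_1\le1\}$. Let $D$ be the Bregman divergence of $\psi(x)=\sum_j\varphi(x_j)$, where

$$\varphi(0)=\varphi'(0)=0,\qquad \varphi''(u)=1+\frac{\gamma}{|u|+1/d}.$$

For $\gamma=0$, step 2 is a projected gradient step. The new ingredient is the estimate in step 1.

> **Algorithm 1** Zeroth-Order Random Walk Gradient Descent
>
> **Require:** $\eta>0$, $\gamma\ge0$. Set $x^1=0$. For $k=1,\dots,K$:
>
> **step 1:** agent $i_k$ draws $\xi^k$ and forms an estimate $\hat g^k$ of $g^k=\nabla F_{i_k}(x^k;\xi^k)$
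>
> **step 2:** $x^{k+1}=\arg\min_{x\in\mathcal K_\gamma}\{\eta\langle\hat g^k,x\rangle+D(x,x^k)\}$
>
> **step 3:** the iterate and its running average move to $i_{k+1}$
>
> **Output:** $\hat x=\frac1K\sum_{k=1}^K x^k$

### 1.3. Comparison with existing theoretical works

| Reference | Values per sample | Iterations, up to logarithms | Lower bound |
|---|---|---|---|
| Duchi et al. (2015), i.i.d. samples | $q\ge2$ | $(1+d/q)/\epsilon^2$ | √ |
| Sun et al. (2022), growth exponent $1/2$ | 2 | $d\tau^2/\epsilon^2$ | × |
| Prokhorov et al. (2026), strongly convex | 2 | noise term proportional to $d+\tau$ | √ |
| This paper, sparse | 2 | $(\tau+s+\min\{d,s/\epsilon^2\}/b)/\epsilon^2$ | √ |
| This paper, sparse | 3 | $(\tau+s)/\epsilon^2$ | √ |

*Table 1.* Our rows use Assumptions 1–4, and our lower bounds need $\epsilon\lambda\le1/700$. In the second row, $\tau$ stands for that paper's spectral mixing parameter.

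The closest lower bound is due to Duchi et al. (2015), and we follow their use of linear losses and Assouad's method. Their hard gradients are dense. For sparse gradients, a directional derivative follows a mixture distribution, and its magnitude can reveal which coordinates are active. Our main task is to bound this extra information.

Prokhorov et al. (2026) discovered that dimension and mixing time add rather than multiply. We determine what replaces the dimension when gradients are sparse.

Our notion of sparsity is the zero pattern of the sample gradients, as in Duchi et al. (2013). It differs from the growth condition of Sun et al. (2022), so our results do not contradict their conditional rates. They show how much can be gained from zero entries alone.

### 1.4. More related works

**Sparse zeroth-order optimization.** Wang et al. (2018) and Balasubramanian & Ghadimi (2018) assume sparsity of the objective itself. Here $\nabla f$ may be dense. Sokolov et al. (2018) perturb the active features of each sample, which must then be known. Compressed sensing estimators use about $s\log(d/s)$ values per gradient (Cai et al., 2022; Carleton et al., 2025), or about $s\log\log(d/s)$ (Qiu & Tong, 2024). We use two or three values for every $s$.

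**Borrowed tools.** Locating an isolated coordinate from the ratio of two measurements is a standard device in sparse recovery (Indyk et al., 2011). Qiu & Tong (2024) apply it to function values. Geometrically separated weights and extrapolation at Chebyshev nodes are classical. The potential $\psi$ is a variant of the hypentropy of Ghai et al. (2020). Our treatment of dependent samples and the lower bound $\tau/\epsilon^2$ follow the ideas of Duchi et al. (2012).

### 1.5. Our contributions

Under the assumptions of Section 2 and for small $\epsilon$:

- We prove precision-dependent lower bounds for all two-point methods, on every network. They cover the zeroth-order algorithm of Sun et al. (2022).
- We construct a two-point estimator that turns precision into speed, and we obtain upper bounds that match up to logarithms.
- We construct a three-point estimator whose iteration complexity does not depend on $d$. Up to logarithms, no choice of the number of values per visit uses fewer values in total in the worst case.

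## 2. Assumptions

**Assumption 1:** *The walk $(i_k)$ is a Markov chain, not influenced by the method, with transition matrix $P$ and uniform stationary distribution. For an integer $\tau\ge1$, every row of $P^\tau$ is within total variation distance $1/4$ of uniform.*

The rows of $P^{m\tau}$ are then within $2^{-m}$ of uniform (Levin & Peres, 2017, Section 4.5).

**Assumption 2:** *Each $F_i(\cdot;\xi)$ is convex with $L_H$-Lipschitz gradient, and the expectations in (1) are finite.*

**Assumption 3:** *Each $\nabla F_i(x;\xi)$ has at most $s$ nonzero entries, each of absolute value at most $s^{-1/2}$.*

The support may depend on $i$, $\xi$ and $x$. Sun et al. (2022) bound gradients in Euclidean norm, so we also consider a weaker assumption.

**Assumption 3':** *Each $\nabla F_i(x;\xi)$ has at most $s$ nonzero entries and norm at most 1.*

We write $a$ for the resulting bound on the entries: $a=s^{-1/2}$ under Assumption 3 and $a=1$ under Assumption 3'.

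**Assumption 4:** *At visit $k$, a fresh sample $\xi^k\sim\mathcal D_{i_k}$ is drawn. A $q$-point method queries $F_{i_k}(\cdot;\xi^k)$ at $q$ points of norm at most 2, one after another. Each answer has error at most $2^{-b}$. The integer $b$ satisfies $b\ge C_0\ln((1+L_H)d/\epsilon)$, where $C_0$ is a large absolute constant.*

A method may be randomized, may know $P$ and all parameters, and may remember the path and all answers. It does not see the samples. Our lower bounds hold for plain rounding. Our upper bounds allow arbitrary errors that do not depend on future randomness.

A method *succeeds* if its output $\hat x\in\mathcal K$ satisfies $\mathbb Ef(\hat x)-\min_{\mathcal K}f\le\epsilon$ for all admissible losses and errors. Let $K_q^*$ be the least $K$ such that, on every network satisfying Assumption 1, some $q$-point method succeeds in $K$ iterations.

## 3. Main Theory

### 3.1. Lower bounds

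**Theorem 3.1.** *Let Assumptions 1, 2 and 4 hold, and let $\epsilon\lambda\le1/700$. Fix any network, and suppose that a two-point method succeeds on it in $K$ iterations.*

*(i) Under Assumption 3 with $s=1$,* $\displaystyle K\ge c\,\frac{\min\{d,\epsilon^{-2}\}}{b\,\epsilon^2}$.

*(ii) Under Assumption 3,* $\displaystyle K\ge c\,\frac{\min\{d,s/(\epsilon\lambda)^2\}}{\lambda\,b\,\epsilon^2}$.

*(iii) Under Assumption 3', if $\epsilon^2\lambda d\le10^{-7}$,* $\displaystyle K\ge c\,\frac{d}{\lambda^3(1+b/s)\,\epsilon^2}$.

The hard losses are linear, with a random offset of size $\mathcal O(K)$. The offset makes the two values worth only one inner product $\langle g,h\rangle$. A method can still learn more by giving the entries of $h$ different magnitudes. Each scale of magnitude yields a limited amount of information, and only $\mathcal O(b)$ scales survive rounding.

Two further obstructions apply to any number of values.

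**Proposition 3.2.** *Let Assumptions 1–4 hold and $\epsilon\lambda\le1/700$. A successful $q$-point method needs $K\ge cs/(q\lambda\epsilon^2)$ on every network, and $K\ge c\tau/\epsilon^2$ on some network.*

Sun et al. (2022) evaluate $f_i$ itself, in exact arithmetic. Neither feature lets their algorithm escape the bounds.

**Corollary 3.3.** *(a) On sufficiently large complete graphs, Theorem 3.1 remains true when every $\mathcal D_i$ is a point mass.*

*(b) For Algorithm 2 of Sun et al. (2022), with directions uniform on the sphere, exact values and any hyperparameters, Theorem 3.1 and part (a) hold with $b$ replaced by $\ln(d/\epsilon)$.*

In particular, for small $\epsilon\le d^{-1/2}$, that algorithm needs order $d/(\epsilon^2\ln(d/\epsilon))$ iterations even when every agent's loss depends on a single coordinate.

### 3.2. Upper bounds

Our estimators perturb a random set $S$ of coordinates and read off an active coordinate that is alone in $S$. Collisions between active coordinates cause a bias that depends on the unknown support. We cancel it by randomizing the sampling rate and extrapolating to rate zero. For $i=1,\dots,N$, put

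$$\vartheta_i=\frac{(2i-1)\pi}{4N},\quad p_i=\frac{N\sin^2\vartheta_i}{12s},\quad w_i=\frac{(-1)^{i-1}\cot\vartheta_i}{N},\quad \pi_i=\frac{i^{-2}}{\sum_{l\le N}l^{-2}}. \tag{2}$$

Draw $(p,W)=(p_i,w_i/\pi_i)$ with probability $\pi_i$. Then put each coordinate into $S$ independently with probability $p$.

Let $\chi$ be the odd function with $\chi(u)=\min\{u,(2a-u)_+\}$ for $u\ge0$. It is 1-Lipschitz, equals the identity on $[-a,a]$, and vanishes outside $[-2a,2a]$. With $r=2^{-b/2}$, let $\hat y(h)$ be the answer at $x+rh$ minus the answer at $x$, divided by $r$.

For the two-point estimator, let $B=\lfloor b/4\rfloor$. Draw independent uniform signs $\varsigma_j$ and uniform levels $\ell_j\in\{1,\dots,B\}$. For $j\in S$, set

$$h_j=\varsigma_j2^{-\ell_j},\qquad \hat g_j=\frac Wp\,\chi\big(\hat y(h)/h_j\big). \tag{3}$$

Set $h_j=\hat g_j=0$ for $j\notin S$. The window $\chi$ assigns the observation mainly to coordinates whose level matches its magnitude. This reduces the noise on inactive coordinates by a factor of order $B$.

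**Theorem 3.4.** *Let Assumptions 1, 2 and 4 hold. With suitable $\eta$ and $\gamma$, Algorithm 1 with estimator (3) succeeds under Assumption 3 with either of*

$$K=\mathcal O\Big(\frac{\tau+N(s+d/b)}{\epsilon^2}\Big),\qquad K=\mathcal O\Big(\ln(2d)\,\frac{\tau+Ns\,(1+1/(b\epsilon^2))}{\epsilon^2}\Big).$$

*Under Assumption 3', a two-point method succeeds with $K=\mathcal O\big((\tau+\min\{d,Ns(1+d/b)\})/\epsilon^2\big)$.*

Together with Theorem 3.1 and Proposition 3.2, this gives, for $\epsilon\lambda\le1/700$,

$$K_2^*=\tilde\Theta\Big(\frac{\tau+s+\min\{d,s/\epsilon^2\}/b}{\epsilon^2}\Big)\quad\text{under Assumption 3}.$$

If also $\epsilon^2\lambda d\le10^{-7}$, it gives

$$K_2^*=\tilde\Theta\Big(\frac{\tau+\min\{d,s+sd/b\}}{\epsilon^2}\Big)\quad\text{under Assumption 3'}.$$

In the second case, up to logarithms, sparsity gives no gain until $b$ exceeds $s$, and the term $sd/b$ falls to $s$ only when $b$ reaches $d$.

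## 4. Extension to Three-Point Oracle

Draw $(p,W,S)$ as above, together with independent labels $\omega_j$ uniform on $[0,1]$. Let $h_j=1$ and $h'_j=\omega_j$ for $j\in S$, and let both vanish off $S$. Query $x$, $x+rh$ and $x+rh'$. With $\rho=2^{-b/4}$, set

$$\hat g_j=\frac Wp\,\mathbf 1\{j\in S\}\,\chi(\hat y(h))\Big(1-\frac{|\hat y(h')-\omega_j\hat y(h)|}{\rho}\Big)_+. \tag{4}$$

**Theorem 4.1.** *Let Assumptions 1, 2, 4 and either 3 or 3' hold. With $\gamma=0$ and suitable $\eta$, Algorithm 1 with estimator (4) succeeds with*

$$K=\mathcal O\big((\tau+sN)/\epsilon^2\big).$$

*Moreover, given the sample gradient $g$, every coordinate satisfies $\mathbb E\hat g_j^2\le\mathcal O(sN)g_j^2+2^{-b/5}$.*

By Proposition 3.2, $K_3^*=\tilde\Theta((\tau+s)/\epsilon^2)$ for $\epsilon\lambda\le1/700$. If in addition $s=1$ and $\epsilon\le d^{-1/2}$, no logarithm is lost:

$$K_2^*=\Theta\big((\tau+d/b)/\epsilon^2\big),\qquad K_3^*=\Theta(\tau/\epsilon^2).$$

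The last claim of the theorem concerns the coordinate-wise squares that adaptive methods accumulate. Estimator (4) inflates them by a factor independent of $d$, up to a negligible additive term. In contrast, on a linear loss the spherical estimator has $\mathbb E\hat g_j^2=\frac d{d+2}(\|g\|^2+2g_j^2)$ in every coordinate.

## 5. Concluding Remarks

For smooth convex losses with sparse gradients, we have quantified how two-point random walk methods trade precision against dimension. A third value removes this trade-off once the precision is logarithmic. Three questions remain. 1) Is the extrapolation factor $N$ necessary? 2) What is the two-point complexity under Assumption 3' for larger $\epsilon$? 3) Does the same gap between two and three values occur for nonconvex losses?

# Supplementary materials

## A. Proofs of the Lower Bounds

In this section $\epsilon\lambda\le1/700$, so $\epsilon<1/480$ and $\lambda>1$.

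### A.1. Technical lemmas

Let $d'\le d$. For $\sigma\in\{\pm1\}^{d'}$, let $\sigma^j$ be $\sigma$ with its $j$-th sign flipped. A *hard family* consists of laws $Q_\sigma$ of an $s$-sparse vector $g\in\mathbb R^{d'}\subseteq\mathbb R^d$ such that

$$\mathbb Eg=\frac{16\epsilon\,\sigma}{\sqrt{d'}},\qquad\mathbb E\|g\|^2\le1,\qquad\mathbb P(g\text{ is too large})\le\frac{\epsilon^4}{24s}. \tag{5}$$

"Too large" means violating the size bound in Assumption 3 or 3', whichever is in force. In the *raw instance* $\sigma$, every agent has loss $\xi_0+\langle g,x\rangle$, where $g\sim Q_\sigma$ and $\xi_0$ is an independent offset. The *trimmed instance* replaces $g$ by 0 when it is too large. It is admissible.

**Lemma A.1.** *Let $K\le s/\epsilon^4$. Suppose that for every $\sigma$, the law of a method's output on the raw instance is within total variation distance $1/12$ of a law $T_\sigma$, and that $\sum_j\mathrm{KL}(T_\sigma\|T_{\sigma^j})\le d'/8$. Then its expected error on the trimmed instances, averaged over $\sigma$, is at least $3\epsilon/2$.*

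Let $\mathcal H_\kappa$ be the set of $h$ with $|h_j|\in\{0\}\cup[\kappa,4]$ for all $j$. Let $Q_\sigma^h$ be the law of $\langle g,h\rangle$, and define

$$I_\kappa:=\sup_{\sigma,\ h\in\mathcal H_\kappa}\ \sum_j\mathrm{KL}(Q^h_\sigma\|Q^h_{\sigma^j}).$$

**Lemma A.2.** *Let $\xi_0$ be uniform on $[0,48K]$, and let answers be rounded down to multiples of $2^{-b}$. Put $\kappa=2^{-b}/(24K\sqrt s)$. If $KI_\kappa\le d'/8$, then laws $T_\sigma$ as in Lemma A.1 exist for every two-point method.*

The last lemma concerns Gaussian mixtures. A latent variable $J$, whose law does not depend on $\sigma$, determines a set $\mathcal J$ of coordinates and a variance $v_J\ge\sum_{j\in\mathcal J}h_j^2$. Given $J$, the observation is $\mathcal N(\mu_J,v_J)$, where $\mu_J=\delta\sum_{j\in\mathcal J}\sigma_jh_j$ and $0<\delta\le1/4$.

Fix $\sigma$. For an event $C$ determined by $J$, let $p_C$ and $p_C^j$ be the laws of the observation given $C$, under $\sigma$ and $\sigma^j$ respectively. Put $I(C)=\mathbb P(C)\sum_j\mathrm{KL}(p_C\|p_C^j)$, with $I(C)=0$ for null events. By joint convexity of KL, the unconditional sum of divergences is at most $\sum_CI(C)$ for any partition into such events.

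**Lemma A.3.** *If $v\le v_J<1.5v$ and $|\mu_J-\mu_0|\le\sqrt v$ on $C$, for constants $v>0$ and $\mu_0$, then*

$$I(C)\le\mathcal O(\delta^2)\sum_j\frac{h_j^2}{v}\,\frac{\mathbb P(j\in\mathcal J,\,C)^2}{\mathbb P(C)}\le\mathcal O(\delta^2)\max_j\mathbb P(j\in\mathcal J).$$

We call $\mathcal S_v=\{v\le v_J<1.5v\}$ a *shell*, where $v$ ranges over $\kappa^2(1.5)^i$, $i\ge0$. For $h\in\mathcal H_\kappa$, the event $\{v_J<\kappa^2\}$ contributes nothing, because on it $h_j=0$ for all $j\in\mathcal J$.

### A.2. Proof of Theorem 3.1

We may assume $K\le s/\epsilon^4$, since otherwise all three bounds hold. Take $\kappa$ from Lemma A.2, so that $\ln(8s/\kappa)=\mathcal O(b)$. By Lemmas A.1 and A.2, success requires

$$K>d'/(8I_\kappa) \tag{6}$$

for every hard family. We construct one family for each part.

**Part (i).** Let $d'=\min\{d,\lfloor(64\epsilon)^{-2}\rfloor\}$ and $\delta=32\epsilon\sqrt{d'}\le1/2$. Let $g=ze_J$, where $J$ is uniform on $\{1,\dots,d'\}$ and, given $J$, the variable $z$ has density $\frac12(1+\delta\sigma_J\operatorname{sgn}z)$ on $[-1,1]$. Then (5) holds.

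For $h_j\ne0$, put $u_j(y)=\mathbf 1\{|y|\le|h_j|\}/(2d'|h_j|)$, and put $u_j=0$ otherwise. Apart from an atom at zero that does not depend on $\sigma$, the law $Q_\sigma^h$ has density

$$\sum_ju_j(y)\big(1+\delta\sigma_j\operatorname{sgn}(h_jy)\big)\ge\frac12\sum_ju_j(y).$$

Flipping $\sigma_j$ changes this density by $2\delta u_j$ in absolute value. Since $\mathrm{KL}\le\chi^2$,

$$\sum_j\mathrm{KL}(Q^h_\sigma\|Q^h_{\sigma^j})\le8\delta^2\int\frac{\sum_ju_j^2}{\sum_ju_j}\le8\delta^2\int\max_ju_j\le\frac{4\delta^2}{d'}\int_{-4}^4\frac{dy}{\max\{|y|,\kappa\}}.$$

The right side is $\mathcal O(\epsilon^2b)$, so (6) gives the claim.

**Part (ii).** Let $m=\min\{\lfloor d/s\rfloor,\lfloor(700\epsilon\lambda)^{-2}\rfloor\}\ge1$ and $d'=sm$. Split the $d'$ coordinates into $s$ blocks of size $m$. Draw $J_l$ uniformly from block $l$ and $z_l\sim\mathcal N(0,1)$, all independently. Set

$$g=\frac1{6\sqrt{s\lambda}}\sum_{l=1}^s(\delta\sigma_{J_l}+z_l)e_{J_l},\qquad\delta=96\epsilon\sqrt{\lambda m}. \tag{7}$$

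Then $\delta^2\le1/(48\lambda)$. The vector $g$ is too large only if some $|z_l|>5\sqrt\lambda$, which has probability at most $2s(\epsilon/s)^{12}$. Hence (5) holds.

After rescaling, $\langle g,h\rangle$ is a Gaussian mixture as above, with $\mathcal J=\{J_1,\dots,J_s\}$ and $v_J=\sum_lh_{J_l}^2\le16s$. There are $\mathcal O(b)$ nonempty shells.

We first show that $\mu_J$ is nearly constant on each shell. Let $J'$ be an independent copy of $J$. Then $\mu_J-\mu_{J'}$ is the sum of the independent symmetric variables $X_l=\delta(\sigma_{J_l}h_{J_l}-\sigma_{J'_l}h_{J'_l})$. If $J,J'\in\mathcal S_v$, then $\sum_lX_l^2\le6\delta^2v$. Hoeffding's inequality, conditionally on the $|X_l|$, gives

$$\mathbb P\big(J,J'\in\mathcal S_v,\ |\mu_J-\mu_{J'}|>\sqrt v\big)\le2e^{-1/(12\delta^2)}\le2\epsilon^4\le2/m^2.$$

By averaging over $J'\in\mathcal S_v$, there is a number $\mu_0$ such that $C_v=\mathcal S_v\cap\{|\mu_J-\mu_0|\le\sqrt v\}$ satisfies

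$$\mathbb P(\mathcal S_v\setminus C_v)\le\min\Big\{\mathbb P(\mathcal S_v),\frac{2}{m^2\,\mathbb P(\mathcal S_v)}\Big\}\le\frac{\sqrt2}m.$$

Lemma A.3 gives $I(C_v)=\mathcal O(\delta^2/m)$. Split $\mathcal S_v\setminus C_v$ into single values of $J$. For each of them, the Gaussian divergences sum to $\sum_{j\in\mathcal J}2\delta^2h_j^2/v_J=2\delta^2$. So each shell contributes $\mathcal O(\delta^2/m)$, and $I_\kappa=\mathcal O(\epsilon^2\lambda b)$. Now apply (6).

**Part (iii).** The case $s=1$ follows from part (i), so let $s'=s-1\ge1$ and $d'=d$. We use one informative entry and $s'$ decoys of random magnitude.

Put $L=\ln(8/\kappa)$. Independently draw a fair bit $\iota$, uniform coordinates $J_0,\dots,J_{s'}$, standard Gaussians $z_0,\dots,z_{s'}$, and $t_1,\dots,t_{s'}$ uniform on $[0,L]$. Set

$$g=\frac1{12\sqrt\lambda}\Big[\iota(\delta\sigma_{J_0}+z_0)e_{J_0}+\sum_{l=1}^{s'}\frac{e^{-t_l}z_l}{\sqrt{s'}}\,e_{J_l}\Big],\qquad\delta=384\epsilon\sqrt{\lambda d}\le\frac14.$$

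Let the latent variable consist of everything except the $z_l$. Given it, the bracket is a vector of norm at most $\delta$ plus a centered Gaussian vector $Z$ with $\mathbb E\|Z\|^2\le2$. Diagonalizing the covariance and using Jensen's inequality gives $\mathbb Ee^{\|Z\|^2/8}\le\mathbb Ee^{z_0^2/4}=\sqrt2$. Therefore $\mathbb P(\|g\|>1)\le\sqrt2e^{-15\lambda}$, and (5) holds.

Here $\mathcal J=\{J_0\}$ if $\iota=1$, and $\mathcal J$ is empty otherwise. The variance is $v_J=\iota h_{J_0}^2+X$, where

$$X=\sum_{l=1}^{s'}X_l,\qquad X_l=e^{-2t_l}h_{J_l}^2/s'.$$

Lemma A.3 applies to each whole shell with $\mu_0=0$. In particular, $I(\mathcal S_v)=\mathcal O(\delta^2/d)$. To improve this for most shells, define

$$R_v=\#\{j:h_j^2\ge1.5s'v\},\qquad M_v=\sum_j\frac{h_j^2}v\,\mathbf 1\{h_j^2<1.5v\}.$$

Suppose $R_v\ge1$. If $J_l$ is one of the coordinates counted by $R_v$, then $\ln X_l$ is uniform on an interval of length $2L$ containing $[\ln(v/4),\ln(1.5v)]$. Given $X-X_l=u<v$, the event $X_l\in[1.25v-u,1.5v-u)$ therefore has probability at least $R_v\ln(1.2)/(2dL)$.

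This event implies $v\le X<1.5v$ and $X_l\ge v/4$. These two conditions hold for at most six indices $l$ at once. Summing over $l$ yields

$$6\,\mathbb P(v\le X<1.5v)\ge\frac{s'R_v\ln1.2}{2dL}\,\mathbb P(X<v).$$

Also $\mathbb P(\mathcal S_v)\ge\frac12\mathbb P(v\le X<1.5v)$, by considering $\iota=0$, and

$$\mathbb P(j\in\mathcal J,\,\mathcal S_v)\le\frac1d\,\mathbf 1\{h_j^2<1.5v\}\,\mathbb P(X<1.5v).$$

Substituting these three bounds into Lemma A.3 gives

$$I(\mathcal S_v)\le\mathcal O\Big(\frac{\delta^2}d\Big)\Big(\frac{M_v}d+\frac L{s'}\,\frac{M_v}{R_v}\Big). \tag{8}$$

Order the coordinates so that $|h_1|\ge\dots\ge|h_d|$. Call $v$ *exceptional* if $h_j^2\in[v/d,1.5s'v]$ for some index $j$ that is a power of two, including $j=1$. There are $\mathcal O(\ln^2d)$ exceptional shells, and each contributes $\mathcal O(\delta^2/d)$.

Let $v$ be nonexceptional. If $R_v=0$, then $v_J\le2h_1^2<2v/d\le v$, so the shell is empty. If $R_v\ge1$, the interval $(R_v,2R_v]$ contains a power of two. Hence every index $j\ge2R_v$ has $h_j^2<v/d$, and

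$$\frac{M_v}{R_v}\le\sum_j\frac{h_j^2}v\Big(\frac2j\,\mathbf 1\{h_j^2<1.5v\}+\mathbf 1\{h_j^2<v/d\}\Big).$$

Summing the geometric series in $v$, the right side totals at most $\sum_j(9/j+3/d)=\mathcal O(\ln d)$. Similarly, $\sum_vM_v\le4.5d$. Since $\ln d\le2\lambda$ and $L=\mathcal O(b)$, (8) gives

$$I_\kappa=\mathcal O\Big(\frac{\delta^2}d\Big)\Big(\ln^2d+\frac{L\ln d}{s'}\Big)=\mathcal O\big(\epsilon^2\lambda^3(1+b/s)\big).$$

Inequality (6) completes the proof. ∎

### A.3. Proof of Proposition 3.2

For the first bound, use (7) with $m=1$ and no offset, and reveal exact values. Orthonormalize the queries of each visit in order, within $\mathbb R^s$, and skip dependent ones. After rescaling, each answer is conditionally $\mathcal N(\delta\langle\sigma,u\rangle,1)$ for a unit vector $u$. Its divergences sum to $2\delta^2$. By the chain rule, the total is at most $2\delta^2qK$. This is at most $s/8$ when $K\le cs/(q\lambda\epsilon^2)$, so Lemma A.1 applies.

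For the second bound, let the walk jump to a uniform agent with probability $\min\{1,2/\tau\}$ and stay put otherwise. Assumption 1 holds. Let $n\ge16/\epsilon^2$ and $u=s^{-1/2}(e_1+\dots+e_s)$. Put $f_i(x)=z_i\langle u,x\rangle$, where the $z_i$ are independent signs of mean $16\epsilon\sigma$ and $\sigma$ is a uniform sign.

At most $1+2K/\tau$ agents are visited in expectation. The divergence between the transcripts for the two values of $\sigma$ is thus at most $3(16\epsilon)^2(1+2K/\tau)$. This is at most $1/8$ for $K\le c\tau/\epsilon^2$. By Pinsker's inequality, $\sigma\langle u,\hat x\rangle\ge0$ with probability at least $3/8$.

The expected error for the objective $16\epsilon\sigma\langle u,x\rangle$ is therefore at least $6\epsilon$. Passing to $f$ loses at most $2/\sqrt n\le\epsilon/2$. Some realization of the $z_i$ thus gives error greater than $\epsilon$. ∎

### A.4. Proof of Corollary 3.3

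(a) Let every entry of $P$ be $1/n$, and draw $f_1,\dots,f_n$ independently from the trimmed instance. The answers can be coupled with the earlier ones until an agent is revisited. A revisit has probability at most $K^2/n$. Also, $\nabla f$ is within $n^{-1/2}$ of its mean in expectation. Errors are at most 2, so the average error is at least $3\epsilon/2-2K^2/n-2/\sqrt n$. This exceeds $\epsilon$ for large $n$.

(b) On a linear loss, the algorithm's estimate is $d\langle g,h\rangle h$. For $h$ uniform on the sphere, $\mathbb P(|h_j|<\kappa)\le\kappa\sqrt d$. Take $\kappa=1/(12Kd^{3/2})$. Zeroing the entries below $\kappa$ in every measurement then changes the run with probability at most $1/12$.

For the modified run, the chain rule bounds the sum of divergences by $KI_\kappa$. Lemma A.1 gives (6) again, now with $\ln(8s/\kappa)=\mathcal O(\ln(d/\epsilon))$. The rest of Section A.2 and the proof of part (a) are unchanged. ∎

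## B. Proofs of the Upper Bounds

### B.1. Technical lemmas

**Lemma B.1.** *The variables defined by (2) satisfy*

$$\mathbb E[W^2/p]\le768sN,\qquad\mathbb EW^2\le8N,\qquad|W|/p\le192sN.$$

*For every set $T$ of at most $s-1$ coordinates and every $\phi:2^T\to[-1,1]$,*

$$|\mathbb E[W\phi(S\cap T)]-\phi(\emptyset)|\le\epsilon/(64s).$$

**Lemma B.2.** *Put $\theta_j=1$ if $\gamma=0$, and $\theta_j=\min\{1,(|x_j^k|+1/d)/\gamma\}$ otherwise. If $\gamma=0$ or $\eta\|\hat g^k\|_\infty\le\gamma/4$, then for all $z\in\mathcal K_\gamma$,*

$$D(z,x^{k+1})\le D(z,x^k)+\eta\langle\hat g^k,z-x^k\rangle+2\eta^2\sum_j\theta_j(\hat g_j^k)^2.$$

The *ideal version* $\tilde g$ of an estimator is obtained by replacing each $\hat y(h)$ with $\langle g,h\rangle$. It depends only on $g$ and fresh randomness.

**Lemma B.3.** *Let Assumptions 1, 2 and 3' hold. Suppose that, given any sample gradient $g$,*

$$\|\mathbb E\tilde g-g\|\le\frac\epsilon{32},\qquad\|\hat g-\tilde g\|\le\frac\epsilon{32},\qquad\mathbb E\tilde g_j^2\le Ag_j^2+\beta\ \text{ for all }j.$$

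*(a) With $\gamma=0$ and suitable $\eta$, Algorithm 1 has expected error at most $\epsilon$ for $K=\mathcal O((\tau+A+\beta d)/\epsilon^2)$.*

*(b) If also $\|\hat g\|_\infty\le U$, the same holds with $\gamma=\epsilon/(4\sqrt s)$ and $K=\mathcal O(\ln(2d)(\tau+A+U\sqrt s+\beta s/\epsilon^2)/\epsilon^2)$.*

All our directions have $\|h\|\le\sqrt d$. By Assumptions 2 and 4, the query points have norm at most 2, and

$$|\hat y(h)-\langle g,h\rangle|\le\zeta:=(L_Hd+2)2^{-b/2}. \tag{9}$$

### B.2. Proof of Theorem 3.4

We verify the hypotheses of Lemma B.3. Fix $j$ and let $T_j=\operatorname{supp}(g)\setminus\{j\}$. Given $j\in S$,

$$\langle g,h\rangle/h_j=g_j+Y,\qquad Y=\varsigma_j2^{\ell_j}\sum_{l\in S\cap T_j}g_lh_l.$$

The last sum is independent of $(\varsigma_j,\ell_j)$.

**Bias.** We have $\mathbb E\tilde g_j=\mathbb E[W\phi_j(S\cap T_j)]$, where $\phi_j$ averages $\chi(g_j+Y)$ over the signs and levels. If $g_j=0$, then $\phi_j=0$ because $\chi$ is odd. Otherwise $|T_j|\le s-1$, $|\phi_j|\le1$ and $\phi_j(\emptyset)=g_j$. Lemma B.1 gives $\|\mathbb E\tilde g-g\|\le\epsilon/64$.

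**Second moment.** We have $|\chi(g_j+Y)|\le|g_j|+|Y|\,\mathbf 1\{|Y|\le3a\}$. Averaging $Y^2\mathbf 1\{|Y|\le3a\}$ over $\ell_j$ gives a geometric sum bounded by $12a^2/B$. Moreover, $Y=0$ unless $S$ meets $T_j$, which has conditional probability at most $sp$. Therefore

$$\mathbb E\tilde g_j^2\le\mathbb E\Big[\frac{W^2}p\Big(2g_j^2+\frac{24sa^2p}B\Big)\Big]\le1536sN\,g_j^2+\frac{192Nsa^2}B.$$

**Oracle errors.** By (9), $\|\hat g-\tilde g\|\le192sN\sqrt d\,2^B\zeta$. This is at most $\epsilon/32$ for large $C_0$. Finally, $\|\hat g\|_\infty\le192sNa$.

Under Assumption 3, Lemma B.3 applies with $A=\mathcal O(sN)$, $\beta=\mathcal O(N/b)$ and $U=\mathcal O(\sqrt sN)$. This gives the first two bounds.

Under Assumption 3', part (a) of the lemma applies with $\beta=\mathcal O(sN/b)$. It also applies to the estimator $d\,\hat y(e_j)e_j$ with $j$ uniform, for which $A=d$ and $\beta=0$. The better of these two gives the last bound. ∎

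### B.3. Proof of Theorem 4.1

Fix $S$ and $j\in S$. Put $y=\langle g,h\rangle$ and $M=\max_{l\in S\setminus\{j\}}|g_l|\le1$, with $M=0$ for an empty maximum. Then $|\chi(y)|\le|g_j|+sM$, and

$$\langle g,h'\rangle-\omega_jy=\sum_{l\in S\setminus\{j\}}(\omega_l-\omega_j)g_l.$$

If $M>0$, condition on all labels except that of one coordinate attaining $M$. The ideal version of the last factor in (4) is then nonzero with probability at most $2\rho/M$. Whether or not $M>0$, it follows that

$$\mathbb E\tilde g_j^2\le768sN(2g_j^2+4s^2\rho).$$

If $g_j=0$, the same argument gives $|\mathbb E\tilde g_j|\le2s\rho\,\mathbb E|W|$.

If $g_j\ne0$, write $\mathbb E\tilde g_j=\mathbb E[W\phi_j(S\cap T_j)]$, where $\phi_j$ now averages the last two factors of (4) over the labels. Again $|\phi_j|\le1$ and $\phi_j(\emptyset)=g_j$, so Lemma B.1 applies. Altogether, using (9),

$$\|\mathbb E\tilde g-g\|\le\frac\epsilon{64}+2s\rho\sqrt{8Nd},\qquad\|\hat g-\tilde g\|\le192sN\sqrt d\cdot\frac{3\zeta}\rho.$$

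For large $C_0$, both are at most $\epsilon/32$, and $3072s^3N\rho\le1/d$. Lemma B.3(a) gives the iteration bound. The moment bound follows from $\hat g_j^2\le2\tilde g_j^2+2\|\hat g-\tilde g\|^2$, again for large $C_0$. ∎

## C. Proofs of the Technical Lemmas

### C.1. Proof of Lemma A.1

Let $E(x,\sigma)$ be the fraction of indices $j\le d'$ with $\sigma_jx_j\ge0$, and put $u=\sigma/\sqrt{d'}$. The error of $x\in\mathcal K$ for the raw objective is

$$16\epsilon(1+\langle u,x\rangle)\ge8\epsilon\|x+u\|^2\ge8\epsilon E(x,\sigma).$$

By Pinsker's and Jensen's inequalities, the total variation distance between $T_\sigma$ and $T_{\sigma^j}$ is at most $1/4$ on average over $(\sigma,j)$. Pairing $\sigma$ with $\sigma^j$ shows that the average of $E$ under $T_\sigma$ is at least $3/8$.

Trimming changes a run with probability at most $1/24$. On the trimmed instances, the average of $E$ is therefore at least $3/8-1/12-1/24=1/4$. So the average error for the raw objective is at least $2\epsilon$.

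By Cauchy–Schwarz and (5), trimming changes the mean gradient by at most $\epsilon/4$. It thus changes the error of any point by at most $\epsilon/2$. ∎

### C.2. Proof of Lemma A.2

Fix the history before a visit, and let $x$ be the first query. We modify the visit twice.

First, replace the value $\xi_0+\langle g,x\rangle$ by a variable $\xi'_0$ that is uniform on $[0,48K]$ and independent of $g$. Jointly with $g$, this costs at most $\mathbb E|\langle g,x\rangle|/(48K)\le1/(24K)$ in total variation. The second query $x+h$ is now independent of $g$, and its exact value is $\xi_0'+\langle g,h\rangle$.

Second, replace $h$ in this value by the vector $\tilde h\in\mathcal H_\kappa$ obtained by zeroing the entries smaller than $\kappa$ in absolute value. Given $g$, $h$ and the first answer, $\xi'_0$ is uniform on a rounding cell. The second answer therefore changes with probability at most

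$$2^b\,\mathbb E|\langle g,h-\tilde h\rangle|\le2^b\kappa\sqrt s=\frac1{24K}.$$

Let $T_\sigma$ be the output law when all visits are modified. The total cost is at most $1/12$. In the modified run, $\sigma$ enters only through $K$ adaptively chosen measurements $\langle g,\tilde h\rangle$. The chain rule takes expectations under the same law for every $j$, so data processing gives $\sum_j\mathrm{KL}(T_\sigma\|T_{\sigma^j})\le KI_\kappa$. ∎

### C.3. Proof of Lemma A.3

Translate and rescale the observation so that $\mu_0=0$ and $v=1$. On $C$, flipping $\sigma_j$ moves the mean only if $j\in\mathcal J$, and then by $2\delta|h_j|\le1$. All relevant Gaussians thus have mean in $[-2,2]$ and variance in $[1,1.5]$.

Their densities are at least $\frac14e^{-(|y|+2)^2/2}$. Their derivatives with respect to the mean are at most $(|y|+2)e^{-(|y|-2)_+^2/3}$ in absolute value. Hence

$$\mathrm{KL}(p_C\|p_C^j)\le\int\frac{(p_C-p_C^j)^2}{p_C^j}\le\mathcal O(\delta^2)\,h_j^2\,\mathbb P(j\in\mathcal J\mid C)^2,$$

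where the integral converges because $2/3>1/2$. This proves the first inequality. The second follows from $\sum_jh_j^2\,\mathbb P(j\in\mathcal J\mid C)\le\mathbb E[v_J\mid C]\le1.5$. ∎

### C.4. Proof of Lemma B.1

Since $\sin\vartheta_i\ge i/(2N)$, we have $|w_i|\le2/i$ and $1/p_i\le48sN/i^2$. Also $\pi_i\ge1/(2i^2)$. Thus $w_i^2/\pi_i\le8$ and $|w_i|/\pi_i\le4i$, which gives the first three bounds.

Put $\bar p=N/(12s)$. The points $u_i=1-2p_i/\bar p=\cos2\vartheta_i$ are the zeros of the Chebyshev polynomial $\mathsf T_N$. Their Lagrange weights at $u=1$ are $1/((1-u_i)\mathsf T_N'(u_i))=w_i$. Therefore $\mathbb EW=1$ and $\mathbb E[Wp^k]=0$ for $1\le k<N$.

By inclusion–exclusion,

$$\mathbb E[\phi(S\cap T)\mid p]=\sum_{T'\subseteq T}p^{|T'|}\sum_{T''\subseteq T'}(-1)^{|T'\setminus T''|}\phi(T'').$$

This polynomial in $p$ has constant term $\phi(\emptyset)$ and degree at most $s-1$. If $N=s$, there is no error. Otherwise, for $k\ge N$, its term of degree $k$ is bounded by

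$$\binom sk(2\bar p)^k\le(2es\bar p/k)^k\le2^{-k}.$$

The error is then at most $2^{1-N}\,\mathbb E|W|\le6\cdot2^{-N/2}\le\epsilon/(64s)$. ∎

### C.5. Proof of Lemma B.2

Write $\Delta=x^{k+1}-x^k$, $Z=-\eta\langle\hat g^k,\Delta\rangle$ and $G_j=\Delta_j(\varphi'(x_j^{k+1})-\varphi'(x_j^k))$. The optimality condition of step 2, tested at $z$ and at $x^k$, gives

$$D(z,x^{k+1})\le D(z,x^k)+\eta\langle\hat g^k,z-x^k\rangle+Z,\qquad\sum_jG_j\le Z.$$

With $u_j=|x_j^k|+1/d$, we have $G_j\ge\Delta_j^2\big(1+\gamma/(u_j+|\Delta_j|)\big)$. If $\gamma>0$ and $|\Delta_j|\ge u_j$, then $G_j\ge\gamma|\Delta_j|/2\ge2\eta|\hat g_j^k\Delta_j|$. In all other cases $G_j\ge\Delta_j^2/(2\theta_j)$, and Young's inequality applies. Either way,

$$\eta|\hat g_j^k\Delta_j|\le G_j/2+\eta^2\theta_j(\hat g_j^k)^2.$$

Summing over $j$ gives $Z\le Z/2+\eta^2\sum_j\theta_j(\hat g_j^k)^2$, as required. ∎

### C.6. Proof of Lemma B.3

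Let $x^*$ minimize $f$ on $\mathcal K$. Let $z$ be $x^*$ with its entries of absolute value below $\gamma$ set to zero. Then $\gamma\|z\|_1\le\|z\|^2\le1$, so $z\in\mathcal K_\gamma$. Since $\|\nabla f\|_1\le\sqrt s$, we have $f(z)-f(x^*)\le\epsilon/4$.

We also have $D(z,0)\le R$ and $\sum_j\theta_j\le\Omega$, where

$$(R,\Omega)=(\tfrac12,\,d)\ \text{ in (a)},\qquad(R,\Omega)=\big(\tfrac12+\ln(1+d),\,32s/\epsilon^2\big)\ \text{ in (b)}.$$

Consequently $\mathbb E\sum_j\theta_j(\hat g_j^k)^2\le V:=2+2(A+\beta\Omega)$. Put $\Lambda=\tau+V$ in (a) and $\Lambda=\tau+V+U\sqrt s$ in (b). With $\eta=\epsilon/(88\Lambda)$, Lemma B.2 applies.

The estimate $\hat g^k$ is the sum of $g^k$, a vector of norm at most $\epsilon/16$, and a vector with mean zero given the past, $i_k$ and $\xi^k$. Summing Lemma B.2 and using convexity therefore gives

$$\sum_{k=1}^K\mathbb E[f_{i_k}(x^k)-f_{i_k}(z)]\le\frac R\eta+2\eta VK+\frac{\epsilon K}8. \tag{10}$$

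Next we bound the movement over $\tau$ steps. Fix $l\ge1$ and let $u_i=(2\,\mathbb ED(x^l,x^{l+i}))^{1/2}$. Since $\psi$ is 1-strongly convex, $u_i\ge\mathbb E\|x^{l+i}-x^l\|$. Lemma B.2, with $x^l$ in place of $z$, gives

$$u_{i+1}^2\le u_i^2+4\eta u_i+4\eta^2V.$$

So $u=\max_{i\le\tau}u_i$ satisfies $u^2\le4\eta\tau u+4\eta^2\tau V$, and

$$\mathbb E\|x^{l+\tau}-x^l\|\le4\eta\tau+2\eta\sqrt{\tau V}\le5\eta\Lambda. \tag{11}$$

Finally, put $\Gamma_k=f-f_{i_k}$, and set $x^l=z$ for $l\le0$. Then

$$\Gamma_k(x^k)-\Gamma_k(z)=\sum_{m\ge0}\big[\Gamma_k(x^{k-m\tau})-\Gamma_k(x^{k-(m+1)\tau})\big].$$

Only terms with $l=k-m\tau\ge1$ can be nonzero. Both points in such a term are known when the walk reaches $i_l$. Given that history, the law of $i_k$ is within $2^{-m}$ of uniform. Each $f_i$ is 1-Lipschitz, so the term has expectation at most $2^{1-m}\,\mathbb E\|x^l-x^{l-\tau}\|$. Summing over $k$ and $m$ and using (11),

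$$\sum_{k=1}^K\mathbb E[\Gamma_k(x^k)-\Gamma_k(z)]\le8\tau+20\eta\Lambda K.$$

Adding (10) and applying Jensen's inequality yields

$$\mathbb Ef(\hat x)-f(x^*)\le\frac R{\eta K}+\frac{8\tau}K+22\eta\Lambda+\frac{3\epsilon}8.$$

The third term equals $\epsilon/4$. For $K=\lceil704R\Lambda/\epsilon^2\rceil$, each of the first two terms is at most $\epsilon/8$. This proves both parts. ∎
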